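# Pan-Private Equivalence Testing and Learning on Ordered Domains: A log log D Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Omer and Sheffet showed that a trusted curator can privately test whether two distributions on the real line are equal or $\alpha$-far in $\mathcal A_k$-norm, using a number of samples sublinear in $k$. Privately learning either distribution is impossible. We show that this contrast depends on the curator's ability to store raw data.

We study *pan-private* algorithms, whose memory must itself be $(\epsilon,\delta)$-differentially private, for $\epsilon\le1$. On $[0,1]$, no pan-private tester with $n$ samples exists unless $\delta=\Omega(1/n^2)$. On an ordered domain of $D$ points, pan-private learning takes $\Theta\big(\frac{k}{\alpha\epsilon}\log\log D\big)$ samples, and testing takes just as many whenever $\epsilon$ or $k$ is constant. These tight bounds hold for $\alpha\le1/80$, for $D$ large in terms of $k$ and $\alpha$, and for $\delta$ between $1/\log_2D$ and a fixed inverse polynomial of the bound. Our lower bounds adapt the quantum adversary method to pan-privacy.

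## 1 Introduction

Under differential privacy (DP), even an approximate median of a continuous distribution cannot be released [9, 1]. Omer and Sheffet [24] showed that two continuous distributions can nevertheless be compared. Their tester works in the norm
$$\|\mathcal P-\mathcal Q\|_{\mathcal A_k}=\sup\sum_j|\mathcal P(I_j)-\mathcal Q(I_j)|,$$
where the supremum is over partitions into at most $k$ intervals. For constant distance and privacy parameters it uses $\tilde O(k^{4/5})$ samples, as many as the non-private tester of [14] up to logarithmic factors.

That tester stores and sorts its whole sample, so a single breach exposes every record. *Pan-privacy* [16, 4] removes this risk. Records arrive one at a time, and privacy must hold against an observer who sees the memory once and later sees the output. Is equivalence testing for continuous distributions still possible? Is it still easier than learning?

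**Baseline.** Consider an ordered domain of $D=2^L$ points and constant accuracy and privacy parameters. Noisy counters on all dyadic intervals give a pan-private learner with $k\cdot\mathrm{poly}(L)$ samples. Lower bounds inherited from the central model give $\Omega(\log^*D)$ for learning [9]. For testing they give nothing that grows without bound in $D$.

**Our Results.** Throughout, $k\ge2$, $\alpha,\epsilon\in(0,1]$, $\delta\le1/2$ and $D=2^L\ge k^4$. Samples are i.i.d., and $c,C>0$ denote universal constants.

**Theorem 1.** *For $\delta>0$ there are an $(\epsilon,\delta)$-pan-private $\mathcal A_k$-learner and an $(\epsilon,\delta)$-pan-private equivalence tester with sample complexity*
$$O\left(\frac{k}{\alpha\epsilon}\Big(\log L+\log\frac k\delta+\frac1\alpha\Big)\right).$$

**Theorem 2.** *Consider an $(\epsilon,\delta)$-pan-private algorithm with $n$ samples and $\delta\le c/n^2$.*

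*(a) If it finds an approximate median, then $n=\Omega(\log L/\epsilon)$.*

*(b) If it is an equivalence tester, then $n=\Omega\big(\sqrt k\log L/(\alpha\epsilon)\big)$.*

*(c) If it is an $\mathcal A_k$-learner and $\alpha\le1/80$, then $n=\Omega\big(k\log L/(\alpha\epsilon)\big)$.*

**Theorem 3.** *If $L\ge k^C$ and $\delta\le(k\log L)^{-18}$, then every $(\epsilon,\delta)$-pan-private equivalence tester needs $\Omega(k\log L/\alpha)$ samples.*

**Corollary 4.** *Let $n_*=k\log L/(\alpha\epsilon)$. Suppose that $\alpha\le1/80$, $L\ge\max\{k^C,e^{1/\alpha}\}$ and $1/L\le\delta\le n_*^{-18}$. Then pan-private learning has sample complexity $\Theta(n_*)$. If $\epsilon$ or $k$ is constant, so does pan-private equivalence testing.*

The corollary follows because an algorithm with $n\le n_*$ satisfies $\delta\le c/n^2$. In the same way, for $1/L\le\delta\le c(\epsilon/\log L)^2$, an approximate median takes $\Theta(\epsilon^{-1}\log\log D)$ samples. In the central model its dependence on the domain is only about $\log^*D$ [9, 12].

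These results have three limitations. When $k$ and $1/\epsilon$ both grow, the testing bounds in this regime differ by a factor $\min\{\sqrt k,1/\epsilon\}$. We do not determine the complexity on small domains. Finally, our algorithm keeps up to $D$ counters, so it is efficient in samples but not in space.

**Our Algorithm.** We refine a partition until all non-singleton cells are light. To split a cell, we first find the *scale* at which its mass stops being concentrated in one dyadic interval. This is a noisy binary search over $L$ scales. We then find the *location* of a heavy interval at that scale, using a histogram with bounded noise. The cost of this second step does not depend on $L$.

**Our Lower Bound.** We show that the search over scales is unavoidable. The square root of the memory's density is a unit vector, and privacy limits how fast the vectors for different inputs can separate. This resembles the way queries limit a quantum algorithm [3]. We weight a pair of scales $a<b$ by $1/(b-a)$ and apply Hilbert's inequality, as Høyer, Neerbek and Shi did for quantum ordered search [20]. Theorem 3 requires ruling out even a tiny advantage, for which we develop a multiplicative form of the argument.

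**Applications.** Section 5 shows that, for $\delta<(80n)^{-2}$, equivalence testing on $[0,1]$ is impossible under pan-privacy and in the one-round robust shuffle model. It also treats structured families and general set systems.

### 1.1 Related Work

Non-private $\mathcal A_k$ equivalence testing was settled on the line in [14] and studied on finite domains in [15]. General classes of distinguishers are considered in [8]. Private two-sample tests are known in the central model for arbitrary distributions on the line [24] and for smooth densities [22], and in distributed models for unordered domains [10]. Lebeda and Tětek [23] test identity in Kolmogorov distance in small space, without privacy.

Pan-privacy is due to Dwork et al. [16]. Amin, Joseph and Mao [4] studied pan-private uniformity testing, and Balcer et al. [6] connected the model to robust shuffle privacy.

Our algorithm combines several known tools:

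- counters that are noised twice [16, 4];
- binary search on prefix lengths [25], and the use of common prefixes for private interior points [9];
- random-sign estimates of second moments [2];
- backtracking search [17, 21];
- histograms with bounded noise [18, 5].

**Comparison to Existing Lower Bounds.** The pan-private lower bounds of [4] and of Cheu and Ullman [11] compare alternatives with one fixed null distribution. Such a comparison cannot give Theorem 2(b) for large $D$, because the quantiles of a known null reduce the domain to $O(k/\alpha)$ cells. Our argument instead follows many nulls at once. The random-prefix instances resemble those used for the greater-than function in communication complexity [7].

## 2 Preliminaries

**Testing and Learning.** We identify the domain with $\{0,1\}^L$ in lexicographic order. A *node of level $\ell$* is the interval of all strings with a given $\ell$-bit prefix. All algorithms must succeed with probability at least $2/3$.

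- A *learner* reads samples from $\mathcal P$ and outputs $\hat{\mathcal P}$ with $\|\hat{\mathcal P}-\mathcal P\|_{\mathcal A_k}\le\alpha$.
- An *approximate median* is a point $x$ with $\mathcal P(\le x)\ge1/4$ and $\mathcal P(\ge x)\ge1/4$. A learner with $k=2$ and $\alpha=1/4$ finds one.
- An *equivalence tester* reads records $(x,y)$. Here $y$ is a fair bit, and $x\sim\mathcal P$ if $y=0$ and $x\sim\mathcal Q$ otherwise. It must accept when $\mathcal P=\mathcal Q$ and reject when $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$.

**Pan-Privacy.** An online algorithm draws an initial state $S_0$, draws $S_t$ given $S_{t-1}$ and the $t$-th record, and computes its output from $S_n$. Two distributions are *$(\epsilon,\delta)$-indistinguishable* if the probability of each event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

The algorithm is *$(\epsilon,\delta)$-pan-private* if, for every $t$, the laws of $(S_t,\text{output})$ on two streams differing in one record are $(\epsilon,\delta)$-indistinguishable. Our lower bounds use only a weaker property, which we call *state privacy*: for every $t$, this holds for $S_t$ alone when the $t$-th record is changed.

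**Hellinger Distance.** For densities $\rho,\sigma$ let
$$\mathsf h(\rho,\sigma)^2=\|\sqrt\rho-\sqrt\sigma\|_2^2=2-2\langle\sqrt\rho,\sqrt\sigma\rangle .$$
The metric $\mathsf h$ is at least the total variation distance, and it does not increase when the same randomized map is applied to both arguments. Over a finite domain there are finitely many streams. Hence all laws of $S_t$ have densities with respect to one measure, and we identify them with these densities.

**Misc.** Logarithms are natural unless marked. We use two standard inequalities.

- Hilbert's inequality [19]: $\sum_{p,q\ge1}\frac{x_py_q}{p+q-1}\le\pi\|x\|_2\|y\|_2$.
- The VC inequality [13]: the empirical distribution of $s$ samples has expected $\mathcal A_k$-error $O(\sqrt{k/s})$.

## 3 Pan-Private Learning and Equivalence Testing

Let $\Lambda=2+\frac2\epsilon\log\frac1\delta$. A *noise variable* has density proportional to $e^{-\epsilon|z|/2}$ on $[-\Lambda,\Lambda]$.

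The algorithm runs in *phases* of predetermined lengths. A phase initializes a set of counters with independent noise variables. Each record adds a number in $[-1,1]$ to at most one counter, by a rule fixed at the start of the phase. At the end, a fresh noise variable is added to every counter, and the results are *released*. Later phases use the records of this phase only through the released values. The total noise in a released value has mean zero, variance at most $16/\epsilon^2$, and absolute value at most $2\Lambda$.

For a cell $I$ and the current threshold $\tau$, define
$$c_\ell(I)=\tau^{-2}\sum_{u\text{ of level }\ell}\mathcal P(u\cap I)^2\quad(0\le\ell\le L),\qquad c_{L+1}(I)=0 .$$
This sequence is non-increasing. Claim 6 below explains how to estimate it.

---

**Algorithm 1** Pan-Private Learner

1. Start with one cell, the whole domain. Set $\tau\leftarrow1$, $\tau_*\leftarrow\alpha/(8k)$ and $\beta\leftarrow c\tau_*$.
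2. While $\tau>\tau_*$:
   - (a) Run FindLevel on all non-singleton cells $I$ simultaneously, obtaining levels $\ell_I$.
   - (b) Run a phase of length $s=\lceil C(\Lambda+\log(1/\beta))/\tau\rceil$. For each such $I$ and each node $u$ of level $\ell_I$ that meets $I$, count the records in $I\cap u$.
   - (c) For each $(I,u)$ with released count at least $s\tau/4$, cut $I$ at both ends of $u$ and between the children of $u$, if it has any.
   - (d) Set $\tau\leftarrow0.9\tau$.
3. Count the records in each cell in a phase of length $s'=\lceil Ck/(\alpha^2\epsilon)\rceil$. Let $\tilde{\mathcal P}$ place each released count, divided by $s'$, on the leftmost point of its cell.
4. Return a distribution closest to $\tilde{\mathcal P}$ in $\mathcal A_k$-norm.

---

**Algorithm 2** FindLevel$(I)$

Walk on the binary search tree with root $[0,L+1]$ for $N=\lceil C\log(L/\beta)\rceil$ steps. At $[i,j]$, set $m=\lfloor(i+j)/2\rfloor$ and obtain fresh estimates $\hat c_i,\hat c_m,\hat c_j$, with $\hat c_{L+1}=0$. Apply the first rule that fits.

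1. If one of the estimates lies in $[0.4,0.6]$, write down its level.
2. If $\hat c_i<0.4$ or $\hat c_j>0.6$, move to the parent (or stay, at the root).
3. If $j=i+1$, write down $i$.
4. Move to $[m,j]$ if $\hat c_m>0.6$, and to $[i,m]$ otherwise.

Return a median element of the written list, or $0$ if the list is empty.

---

### 3.1 Privacy Proof

**Claim 5.** *Every algorithm composed of phases is $(\epsilon,\delta)$-pan-private.*

*Proof.* Changing record $i$ shifts at most two counters, by at most $2$ in total. The original and shifted noise vectors have density ratio at most $e^\epsilon$ on their common support. Each leaves that support with probability at most $e^{-\epsilon(\Lambda-2)/2}=\delta$. So one layer of noise hides the change.

Suppose that the state is seen at time $t\ge i$. Given the earlier releases, the initial noise protects the counters just after record $i$ is added. The observer's view is a post-processing of these values.

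Suppose instead that $t<i$. Condition on all randomness drawn before the closing noise of the phase containing record $i$. This fixes $S_t$. The closing noise then protects the release, and the output is a post-processing of it. ∎

### 3.2 Utility Proof

Call a level $\ell\le L$ *good* for $I$ if $c_\ell(I)\ge0.35$ and $c_{\ell+1}(I)\le0.65$. The next two claims are proved in Appendix A.

**Claim 6.** *Given one level $\ell$ for each cell, $O(1)$ phases of length $\lceil1/(\epsilon\tau)\rceil$ produce estimates of all the values $c_\ell(I)$. For each cell with $\mathcal P(I)\le\tau$, the error is at most $0.05$ with probability at least $59/60$.*

**Claim 7.** *If $0.9\tau<\mathcal P(I)\le\tau$, then FindLevel$(I)$ returns a good level with probability at least $1-\beta$.*

*Proof of Theorem 1.* We maintain the invariant that every non-singleton cell has mass at most $\tau$.

Consider such a cell $I$ of mass above $0.9\tau$, and suppose that $\ell_I$ is good. Some node $u$ of that level has $\mathcal P(u\cap I)\ge0.35\tau$. By a Chernoff bound, its true count is at least $0.3s\tau$ with probability at least $1-\beta$. Since $2\Lambda\le0.05s\tau$, it is then selected in Step 2(c).

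After the cuts, the parts of $I$ outside $u$ have mass at most $0.65\tau$. The parts inside a child of $u$ have mass at most $\sqrt{0.65}\,\tau<0.9\tau$. If $u$ has no children, it is a singleton. So the invariant is preserved.

Every selected pair has true count at least $s\tau/5$, so an iteration adds at most $15/\tau$ cells. Summing over iterations, there are $O(1/\tau_*)$ final cells and $O(1/\tau_*)$ required splits. All of these splits succeed with probability at least $0.9$.

Let $\bar{\mathcal P}$ move the $\mathcal P$-mass of each cell to its leftmost point. Its distribution function is within $\tau_*$ of that of $\mathcal P$, so $\|\bar{\mathcal P}-\mathcal P\|_{\mathcal A_k}\le2k\tau_*=\alpha/4$. Bounding the sampling error by the VC inequality and the noise by its $\ell_1$-norm gives
$$\mathbb E\|\tilde{\mathcal P}-\bar{\mathcal P}\|_{\mathcal A_k}=O\Big(\sqrt{k/s'}+\frac1{\tau_*\epsilon s'}\Big)\le\frac\alpha{40}.$$
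Thus $\|\tilde{\mathcal P}-\mathcal P\|_{\mathcal A_k}\le\alpha/2$ with probability at least $0.8$, and then the output has error at most $\alpha$.

An iteration uses $O\big(\frac1{\epsilon\tau}\log\frac L{\beta\delta}\big)$ records. Summing this geometric series and adding $s'$ gives the stated bound.

For testing, treat the label as the leading bit of a string of length $L+1$. Learn the distribution of records with parameters $2k$ and $\alpha/5$. Doubling its two halves gives estimates of $\mathcal P$ and $\mathcal Q$ whose $\mathcal A_k$-errors sum to at most $2\alpha/5$. Reject if the two estimates are more than $\alpha/2$ apart. ∎

## 4 Lower Bounds

### 4.1 Rudimentary Claims

Fix a state-private algorithm and a time $t$. A law of $S_{t-1}$ is *reachable* if it arises from some distribution over the first $t-1$ records. Write $T_\mu\rho$ for the law of $S_t$ when $S_{t-1}\sim\rho$ and the next record is drawn independently from $\mu$.

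The first lemma bounds the progress made in one step by an expression that is linear in the record distribution.

**Lemma 8.** *Let $\rho$ be reachable and let $\nu$ be a record distribution. There is a map $\phi$ from records to $L_2$, depending only on $(t,\rho,\nu)$ and satisfying $\|\phi(z)\|\le2\epsilon$, with the following property. For every reachable $\sigma$ and every record distribution $\mu$, put*
$$h_0=\mathsf h(\sigma,\rho),\qquad h_1=\mathsf h(T_\mu\sigma,T_\nu\rho),\qquad v=\mathbb E_\mu\phi-\mathbb E_\nu\phi .$$
*Then*
$$h_1^2-h_0^2\le\langle\sqrt{T_\mu\sigma},v\rangle+5\sqrt\delta,\tag{1}$$
$$\|v\|^2\le27(h_0^2+h_1^2)+147\delta.\tag{2}$$

*Proof.* Let $R_z$ be the law of $S_t$ when $S_{t-1}\sim\rho$ and the record is $z$. Put $R_\mu=\mathbb E_{z\sim\mu}R_z=T_\mu\rho$ and $r=R_\nu$. Indistinguishability is preserved by mixtures, so each $R_z$ is $(\epsilon,\delta)$-indistinguishable from $r$.

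Let $\tilde R_z$ be $R_z$ clipped pointwise to $[e^{-\epsilon}r,e^\epsilon r]$. Then $\|\tilde R_z-R_z\|_1\le2\delta$, and the same holds for the averages $\tilde R_\mu$ and $R_\mu$. Define
$$\phi(z)=(\tilde R_z-r)/\sqrt r,$$
with value $0$ where $r=0$. Since $|\tilde R_z-r|\le2\epsilon r$, we have $\|\phi(z)\|\le2\epsilon$ and
$$\|\mathbb E_\nu\phi\|^2\le2\epsilon\|\tilde R_\nu-r\|_1\le4\delta.\tag{3}$$

By subadditivity and concavity of the square root,
$$\sqrt{R_\mu}\le\sqrt r+\tfrac12\mathbb E_\mu\phi+|R_\mu-\tilde R_\mu|^{1/2}$$
pointwise. Let $\psi=\sqrt{T_\mu\sigma}$, a nonnegative unit vector. Applying the same map $T_\mu$ to $\sigma$ and to $\rho$ gives
$$\langle\sqrt\sigma,\sqrt\rho\rangle\le\langle\psi,\sqrt{R_\mu}\rangle\le\langle\psi,\sqrt r\rangle+\tfrac12\langle\psi,\mathbb E_\mu\phi\rangle+\sqrt{2\delta}.$$
Multiplying by $2$ and using (3) proves (1).

For (2), the bound $\tilde R_\mu\le e\cdot r$ gives $|\mathbb E_\mu\phi|\le3|\tilde R_\mu^{1/2}-\sqrt r|$ pointwise. Also
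$$\mathsf h(R_\mu,r)\le\mathsf h(T_\mu\rho,T_\mu\sigma)+h_1\le h_0+h_1 .$$
Together with (3), this yields
$$\|v\|\le3(h_0+h_1+\sqrt{2\delta})+2\sqrt\delta\le3h_0+3h_1+7\sqrt\delta .$$
Squaring proves (2). ∎

Next, fix a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$. Write $\mathbb E_i$ for the conditional expectations and $\Delta_i=\mathbb E_i-\mathbb E_{i-1}$.

**Lemma 9.** *Let $X_b,Y_a$ be square-integrable random vectors in a Hilbert space, and let $\theta\ge0$. Then*
$$\sum_{0\le a<i\le b\le J}\frac{|\mathbb E\langle X_b,\Delta_iY_a\rangle|}{(b-a)^{1+\theta}}\le\pi\sqrt{V_XV_Y},$$
*where*
$$V_X=\sum_{1\le i\le b\le J}\frac{\mathbb E\|\Delta_iX_b\|^2}{(b-i+1)^\theta},\qquad V_Y=\sum_{0\le a<i\le J}\frac{\mathbb E\|\Delta_iY_a\|^2}{(i-a)^\theta}.$$

*Proof.* Since $\Delta_i$ is an orthogonal projection, the numerator is at most $(\mathbb E\|\Delta_iX_b\|^2\,\mathbb E\|\Delta_iY_a\|^2)^{1/2}$. Put $p=b-i+1$ and $q=i-a$. Then $b-a=p+q-1\ge\sqrt{pq}$, so the denominator is at least $(p+q-1)(pq)^{\theta/2}$. Apply Hilbert's inequality for each fixed $i$, and then Cauchy–Schwarz over $i$. ∎

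**The hard instances.** A *block* is a node with $2^J$ points, identified with $\{0,1\}^J$, where $J\ge2$. Take $K$ disjoint blocks, and draw an independent uniform point $\omega^g$ in each block $g$.

Let $U^g_\ell$ be uniform on the points of block $g$ that share their first $\ell$ bits with $\omega^g$. Let $\mathcal F_\ell$ be generated by the first $\ell$ bits of all the $\omega^g$. If $f$ is a random function determined by $\mathcal F_a$, then
$$\mathbb E_{x\sim U^g_\ell}f(x)=\mathbb E_\ell f(\omega^g)\qquad\text{for }\ell\ge a.\tag{4}$$

Given a weight $\gamma\le1/K$ and a fixed measure $\lambda$ of mass $1-K\gamma$, set
$$M_\ell=\lambda+\gamma\sum_gU^g_\ell .$$
A *random pair* is a pair $0\le a<b\le J$, drawn independently of the $\omega^g$ with probability proportional to $1/(b-a)$.

Unless stated otherwise, we take $K=\lfloor k/2\rfloor$ and $J=L-\lceil\log_2k\rceil\ge L/2$. We use the first $K$ blocks of the domain and let $\lambda$ be uniform on the remainder.

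### 4.2 Proof of Theorem 2

**Proposition 10.** *Fix $d\in\{0,1\}$ and a state-private algorithm reading labeled records. Let $\rho_t^a$ be the law of $S_t$ under $(\mathcal P,\mathcal Q)=(M_a,M_a)$, and let $\sigma_t^b$ be its law under $(M_b,M_{b-d})$. For a random pair $(a,b)$,*
$$\mathbb E\,\mathsf h(\sigma_n^b,\rho_n^a)^2\le\frac{13\,n\epsilon\gamma\sqrt K}{\log J}+5n\sqrt\delta .$$

*Proof.* Fix $t$. Let $\phi_a$ be the map from Lemma 8 for $\rho^a_{t-1}$ and the record distribution of $(M_a,M_a)$. It is determined by $\mathcal F_a$. Put
$$X_b=\sqrt{\sigma_t^b},\qquad Y_a^y=\gamma\sum_g\phi_a(\omega^g,y)\quad(y=0,1).$$
By (4), the vector $v$ in Lemma 8 equals
$$\tfrac12\sum_{a<i\le b}\Delta_iY_a^0+\tfrac12\sum_{a<i\le b-d}\Delta_iY_a^1 .$$

We apply Lemma 9 with $\theta=0$ to each of the two terms. The $X_b$ are unit vectors, so $V_X\le J$. Given $\mathcal F_a$, the $K$ summands of $Y_a^y$ are independent. Hence
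$$\sum_{i>a}\mathbb E\|\Delta_iY_a^y\|^2=\mathbb E\|Y_a^y-\mathbb E_aY_a^y\|^2\le4\epsilon^2\gamma^2K,$$
and $V_Y\le4\epsilon^2\gamma^2KJ$.

The total weight of all pairs is
$$\sum_{a<b}\frac1{b-a}\ge\log(J!)\ge\tfrac12J\log J .$$
So by (1), step $t$ increases $\mathbb E\,\mathsf h^2$ by at most $4\pi\epsilon\gamma\sqrt K/\log J+5\sqrt\delta$. The distance is zero at time $0$, and summing over $t$ finishes the proof. ∎

*Proof of Theorem 2.* In each part we show that the expected total variation distance between the two final state laws is at least a constant. The same then holds for $\mathbb E\,\mathsf h^2$. Since $\delta\le c/n^2$, Proposition 10 gives
$$n=\Omega\Big(\frac{\log J}{\epsilon\gamma\sqrt K}\Big).\tag{5}$$
One-sample algorithms correspond to $d=0$, with the labels ignored.

(a) Take $K=\gamma=1$ and $J=L$. On input $U_b$, the output lies in the support of $U_b$ with probability at least $2/3$. On input $U_a$, the output is independent of bits $a+1,\dots,b$ of $\omega$ given $\mathcal F_a$. It therefore lies in that support with probability at most $1/2$. The expected distance is at least $1/6$.

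(b) Take $d=1$ and $\gamma=\alpha/K$. The signed measure $U_b^g-U_{b-1}^g$ gives masses $1/2$ and $-1/2$ to the two halves of its support. Cutting at these midpoints and between the blocks produces $2K\le k$ intervals. Hence $\|M_b-M_{b-1}\|_{\mathcal A_k}\ge K\gamma=\alpha$, and the distance is at least $1/3$.

(c) Take $\gamma=80\alpha/K$. For each block $g$ independently, draw a random pair and let $\ell_g$ be a uniformly chosen member of it. Run the learner on $\mathcal P=\lambda+\gamma\sum_gU^g_{\ell_g}$.

Say that block $g$ is *missed* if $|\hat{\mathcal P}(I)-\mathcal P(I)|\ge\gamma/8$ for some initial segment $I$ of the block. A successful run misses at most $8\alpha/\gamma=K/10$ blocks. So there are a block $g$ and a fixed choice of all other blocks' distributions for which $g$ is missed with probability at most $1/3+1/10$.

For $a<b$, the distributions $U_a^g$ and $U_b^g$ differ by at least $1/4$ on some initial segment. Every output therefore misses $g$ for at least one of these two inputs. The expected distance is at least $1-2(1/3+1/10)=2/15$. Absorb the other blocks into $\lambda$ and apply (5) with a single block of weight $\gamma$. ∎

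### 4.3 Proof of Theorem 3

To obtain a factor $k$ for testing, we give each block its own scale and switch the blocks one at a time. This requires the advantage on one block to be much smaller than $1/k$. We achieve this by tilting the weights and using (2).

**Proposition 11.** *Let a state-private algorithm read points of one block. Let $\rho_t^\ell$ be the law of $S_t$ on i.i.d. samples from $U_\ell$. For $0<\theta\le1/100$ and $b$ uniform in $\{1,\dots,J\}$,*
$$\mathbb E\,\mathsf h(\rho_t^b,\rho_t^{b-1})^2=O\Big(t\,e^{160\theta t}\big(J^{-\theta}+\sqrt\delta\log J\big)\Big),$$
*with a universal implied constant.*

*Proof.* Define
$$H_t(a,b)=\mathbb E\,\mathsf h(\rho_t^b,\rho_t^a)^2,\qquad \Phi_t=\frac1J\sum_{a<b}\frac{H_t(a,b)}{(b-a)^{1+\theta}} .$$
The quantity to be bounded is at most $\Phi_t$, and $\Phi_0=0$.

Fix $t$. Let $\phi_a$ be the map from Lemma 8 for $(\rho_{t-1}^a,U_a)$. Put $X_b=\sqrt{\rho_t^b}$ and $Y_a=\phi_a(\omega)$. By (1), (4) and Lemma 9,
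$$\Phi_t-\Phi_{t-1}\le\frac{\pi}{2J}(V_X+V_Y)+5\sqrt\delta\,(1+\log J).\tag{6}$$

We bound $V_X$ and $V_Y$ in terms of $\Phi$ itself. For nonnegative $x_1,\dots,x_N$ with partial sums $\Sigma_j$, summation by parts gives
$$\sum_{p\le N}p^{-\theta}x_p\le\theta\sum_{j\le N}j^{-1-\theta}\Sigma_j+N^{-\theta}\Sigma_N.\tag{7}$$
We also use $\sum_{N\le J}N^{-\theta}\le2J^{1-\theta}$ and $\theta\sum_{j\ge1}j^{-1-\theta}\le2$.

For $V_X$, fix $b$ and take $x_p=\mathbb E\|\Delta_{b-p+1}X_b\|^2$ for $p\le b$. Then
$$\Sigma_j=\mathbb E\|X_b-\mathbb E_{b-j}X_b\|^2\le\min\{1,H_t(b-j,b)\},$$
because $X_{b-j}$ is determined by $\mathcal F_{b-j}$ and conditional expectation minimizes squared error. Summing (7) over $b$ gives
$$V_X/J\le\theta\Phi_t+2J^{-\theta}.$$

For $V_Y$, fix $a$ and take $x_p=\mathbb E\|\Delta_{a+p}Y_a\|^2$ for $p\le J-a$. Then $\Sigma_j=\mathbb E\|(\mathbb E_{a+j}-\mathbb E_a)Y_a\|^2\le4$. By (2) and (4), also
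$$\Sigma_j\le27\big(H_{t-1}(a,a+j)+H_t(a,a+j)\big)+147\delta .$$
Summing (7) over $a$ gives
$$V_Y/J\le27\theta(\Phi_{t-1}+\Phi_t)+294\delta+8J^{-\theta}.$$

Substituting both bounds in (6),
$$\Phi_t-\Phi_{t-1}\le44\theta(\Phi_{t-1}+\Phi_t)+O\big(J^{-\theta}+\sqrt\delta\log J\big).$$
Since $\frac{1+44\theta}{1-44\theta}\le e^{160\theta}$, the proposition follows by induction on $t$. ∎

*Proof of Theorem 3.* Take $\gamma=\alpha/K$, and draw independent uniform scales $b_g\in\{1,\dots,J\}$. Let
$$\mathcal Q=\lambda+\gamma\sum_gU^g_{b_g-1},\qquad \mathcal P_j=\mathcal Q+\gamma\sum_{g\le j}\big(U^g_{b_g}-U^g_{b_g-1}\big).$$
Then $\mathcal P_0=\mathcal Q$, and $\|\mathcal P_K-\mathcal Q\|_{\mathcal A_k}\ge\alpha$ as in the proof of Theorem 2(b). Set
$$R=k\log L,\qquad\theta=\frac{8\log R}{\log J},\qquad m_0=\frac{\log J}{640}.$$
For large $C$, the hypothesis $L\ge k^C$ implies that $R$ is large and $J\ge R^{2000}$. In particular $\theta\le1/100$. The hypothesis on $\delta$ gives $J^{-\theta}+\sqrt\delta\log J\le2R^{-8}$.

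Suppose that $n\le m_0/(6\gamma)$. We bound the tester's average advantage between $(\mathcal P_{g-1},\mathcal Q)$ and $(\mathcal P_g,\mathcal Q)$.

Condition on all labels, on the times at which a record falls in block $g$, and on all other records. These have the same law in both cases and are independent of $(b_g,\omega^g)$. What remains is a state-private algorithm reading $m$ points of block $g$, where $m\sim\mathrm{Bin}(n,\gamma)$. By a Chernoff bound,
$$\Pr[m>m_0]\le2^{-m_0}\le R^{-2}.$$

Assume $m\le m_0$, write $b=b_g$, and use the notation of Proposition 11 for the remaining algorithm. In one case all $m$ points come from $U_{b-1}$. In the other, the points with label $0$ come from $U_b$.

Switch the points to $U_{b-1}$ one at a time, from first to last. Switching the $t$-th point changes the law of the output in total variation by at most
$$\mathsf h\big(T_{U_b}\rho_{t-1}^{b-1},\rho_t^{b-1}\big)\le\mathsf h(\rho_{t-1}^{b-1},\rho_{t-1}^b)+\mathsf h(\rho_t^b,\rho_t^{b-1}).$$
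By Proposition 11 and Jensen's inequality, the expected total change is
$$O\big(m_0^{3/2}e^{80\theta m_0}R^{-4}\big)=O\big(m_0^{3/2}R^{-3}\big).$$

Sum over the $K$ blocks, using $K\le R$ and $Km_0^{3/2}\le R^{3/2}$. The average advantage between $(\mathcal Q,\mathcal Q)$ and $(\mathcal P_K,\mathcal Q)$ is at most $O(R^{-3/2})+R^{-1}<1/3$. This contradicts correctness, so $n>m_0/(6\gamma)=\Omega(k\log L/\alpha)$. ∎

## 5 Applications

**Continuous Distributions.** The following result applies to every family that contains the uniform distributions on subintervals of $[0,1]$. This includes the log-concave densities and the piecewise polynomial densities with at least three pieces, for which [24] gives central-model testers.

**Corollary 12.** *Consider pairs $(\mathcal P,\mathcal Q)$ of uniform distributions on subintervals of $[0,1]$, and a state-private algorithm with $n$ samples. Suppose that its rejection probability on every pair with $\|\mathcal P-\mathcal Q\|_{\mathcal A_2}\ge1$ exceeds that on every pair with $\mathcal P=\mathcal Q$ by at least $1/4$. Then $\delta\ge(80n)^{-2}$.*

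*Proof.* Map each $x\in\{0,1\}^J$ to a uniform point of the corresponding dyadic interval before passing it to the algorithm. Proposition 10 with $K=\gamma=d=1$ gives $1/16\le13n\epsilon/\log J+5n\sqrt\delta$. Let $J\to\infty$. ∎

**The Shuffle Model.** In a one-round shuffle protocol, $n$ users apply a common randomizer to their records, and the analyzer sees the multiset of all messages. The protocol is *robustly private* if the multiset produced by any $n/2$ or more users is $(\epsilon,\delta)$-DP.

**Corollary 13.** *If $\delta<(80n)^{-2}$, no robustly private one-round shuffle protocol tests equivalence of all densities on $[0,1]$ with $k=2$ and $\alpha=1/40$.*

*Proof.* We use the reduction of [6]. Draw $m\sim\mathrm{Bin}(n,1/40)$. If $m>n/2$, which has probability at most $1/20$, ignore the stream and accept.

Otherwise, initialize the state with the messages of $n-m$ simulated users holding uniform points and labels. Add the messages of the first $m$ records as they arrive, and then run the analyzer. This algorithm is state-private. Outside the event $m>n/2$, it simulates the protocol on a pair whose difference is $(\mathcal P-\mathcal Q)/40$. Its advantage is at least $1/3-1/20>1/4$, so Corollary 12 applies. ∎

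**General Set Systems.** Let $\mathcal C$ be a set system of infinite Littlestone dimension. For every $D$ there are points $x_1,\dots,x_D$ and sets $A_j\in\mathcal C$ with $x_i\in A_j$ exactly when $i\le j$ (a theorem of Shelah; see [1]). Place the instances of Corollary 12 on these points. The same proof shows that no pan-private tester with $\delta<(80n)^{-2}$ distinguishes $\mathcal P=\mathcal Q$ from $\sup_{A\in\mathcal C}|\mathcal P(A)-\mathcal Q(A)|\ge1/2$.

**Histograms.** For two $t$-piecewise constant distributions, the $L_1$-distance equals the $\mathcal A_{2t}$-distance. Our hard instances have at most $k+2$ pieces. Hence, for $t\ge4$ and constant $\epsilon$, under the hypotheses of Corollary 4 with $k=2t$, pan-private $L_1$ equivalence testing of this family takes $\Theta(t\log\log D/\alpha)$ samples.

## A Missing Proofs — Utility

*Proof of Claim 6.* Draw independent uniform signs $\xi(u)$ for the nodes. Keep one counter per cell. A record in $I$ adds the sign of the node containing it at the level chosen for $I$.

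Let $s=\lceil1/(\epsilon\tau)\rceil$, and let $Z$ be the released value for $I$ divided by $s\tau$. Suppose that $\mathcal P(I)\le\tau$. Given the signs, $Z$ has mean $\sum_u\xi(u)\mathcal P(u\cap I)/\tau\in[-1,1]$ and variance at most
$$\frac{s\tau+16/\epsilon^2}{(s\tau)^2}\le17 .$$
Let $Z'$ come from a second phase with the same signs. Then $\mathbb E[ZZ']=c_\ell(I)$ and $\mathbb E[(ZZ')^2]\le18^2$. Average a sufficiently large constant number of independent copies and apply Chebyshev's inequality. ∎

*Proof of Claim 7.* Call a step *accurate* if all three estimates have error at most $0.05$. Given the past, each step is accurate with probability at least $0.95$. By the Azuma–Hoeffding inequality, the number $f$ of inaccurate steps is at most $N/10$, except with probability $e^{-N/200}\le\beta$.

An accurate step writes down only good levels. An accurate downward move enters a vertex $[i,j]$ with $c_i>0.55$ and $c_j<0.45$. The root also has this property, because $c_0>0.81$. An accurate step never applies Rule 2 at such a vertex.

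Consequently, each application of Rule 2 is either inaccurate or undoes a distinct inaccurate downward move. There are at most $f$ such applications. The tree has depth at most $\lceil\log_2(L+1)\rceil\le N/10$, so there are at most $f+N/10$ downward moves.

At least $0.7N$ steps therefore write down a level, and at most $0.1N$ of these levels are not good. Since $c_\ell$ is non-increasing, the good levels form an interval. Hence the median is good. ∎
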